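\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\K}{\mathbb{K}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\GCP}{\mathrm{GCP}}
\newcommand{\AGCP}{\mathrm{AGCP}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\fk}{\mathsf{k}}
\newcommand{\fr}{\mathsf{r}}
\newcommand{\fb}{\mathsf{b}}

\begin{document}

\title{\bf Complexity of Global Consistency over Monoids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Atserias and Kolaitis showed that, for relations annotated over a positive commutative monoid $\K$, pairwise consistency implies global consistency on all acyclic schemas precisely when $\K$ has the transportation property. We ask when global consistency can be decided efficiently by any method at all. Let $\K$ be finitely generated, with annotations written out as sums of generators. We show that the global consistency problem on acyclic schemas is in P if factorizations in $\K$ are unique up to absorbed generators, and is NP-complete otherwise. We then fix the schema. If $\K$ is finite or cancellative, then for every schema the problem is in P or is NP-complete, and the schemas on the polynomial side form one of just four classes: the hierarchical schemas, the interval schemas, the acyclic schemas, or all schemas. Explicit algebraic conditions on $\K$ determine which class it is. For arbitrary finitely generated $\K$, we prove the dichotomy for all schemas except the interval schemas that are not hierarchical. Finally, we identify an obstacle to removing this exception: there is a finitely generated monoid for which the problem on the path of length three is polynomial-time equivalent to Exact Matching in general graphs.
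\end{abstract}

\section{Introduction}

A collection of tables is \emph{globally consistent} if its members are the marginals of a single table. For probability distributions, this notion goes back to Vorob'ev \cite{Vor62}. For database relations, deciding it is the universal relation problem \cite{HLY80}. Beeri, Fagin, Maier, and Yannakakis \cite{BFMY83} proved that it suffices to test relations two at a time exactly when the schema is acyclic. Much of the interest of such a theorem is algorithmic, since it replaces the search for a large table by a few comparisons between small ones.

Atserias and Kolaitis \cite{AK21} obtained the same theorem for bags, together with a computational converse. Over a fixed schema, the global consistency problem for bags is in P if the schema is acyclic and is NP-complete if it is cyclic. The hardness part builds on work about three-way statistical tables \cite{IJ94,DO04}. For ordinary relations, in contrast, every fixed schema is tractable. In \cite{AK24}, the same authors considered relations whose tuples are annotated, in the spirit of \cite{GKT07}, with elements of an arbitrary positive commutative monoid $\K$. They found that pairwise consistency implies global consistency on all acyclic schemas if and only if $\K$ has the \emph{transportation property}. For the other monoids, they showed that global consistency on acyclic schemas amounts to the existence of pairwise consistent lifts to a free commutative monoid. Later work in this framework has dealt with $\gamma$-acyclicity \cite{AK25} and with inclusion dependencies \cite{HIV26}.

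These results leave the algorithmic question open. Failure of the transportation property rules out one particular test, while the characterization by lifts does not say how to find the lifts. For which monoids and which schemas can global consistency be decided in polynomial time? We study this question for finitely generated monoids. Annotations are written out as sums of generators; for bags this means unary notation, and for finite monoids the encoding is immaterial.

Our first result is a dichotomy on acyclic schemas that covers every finitely generated positive commutative monoid. Say that $a$ \emph{absorbs} $b$ if $a+b+c=a$ for some $c$, and fix a minimal generating set. We call $\K$ \emph{rigid} if two equal sums of generators can differ only in the multiplicities of generators that are absorbed by one of the summands. If $\K$ is rigid, then global consistency on acyclic schemas is in P, even when the schema is part of the input. Otherwise, it is NP-complete on a fixed acyclic schema with four relations. The rigid monoids properly include those with the transportation property. For all other finitely generated monoids, no notion of local consistency that can be tested in polynomial time captures global consistency on acyclic schemas, unless $\mathrm{P}=\mathrm{NP}$.

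We then classify the individual schemas. Two subclasses of the acyclic schemas play a role: the \emph{interval} schemas, which have a join tree that is a path, and the still smaller class of \emph{hierarchical} schemas, known from probabilistic databases \cite{DS07}. For every finitely generated $\K$, the hierarchical schemas are tractable. An acyclic schema that is not interval is tractable if $\K$ is rigid, and a cyclic schema is tractable if $\K$ is a union of groups; in both cases the problem is NP-complete otherwise. For the remaining schemas we prove a dichotomy when $\K$ is finite or cancellative, governed by a property that we call \emph{rectangularity}. For such monoids the classification is therefore complete, and only four classes of tractable schemas occur.

Assuming $\mathrm{P}\neq\mathrm{NP}$, it follows that bags are rather exceptional. Acyclicity is the boundary of tractability for \emph{no} finite monoid, and among the finitely generated cancellative monoids it is the boundary only for the free ones. For instance, if bags are forbidden to use the multiplicity $1$, then exactly the interval schemas are tractable. If the multiplicity $2$ is forbidden as well, then exactly the hierarchical schemas are.

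Our last result concerns the case that we do not classify. We construct a finitely generated monoid, neither finite nor cancellative, whose global consistency problem on the path of length three is polynomial-time equivalent to Exact Matching \cite{PY82}. That problem is in RP \cite{MVV87}, and its membership in P is a long-standing open question. A dichotomy for all finitely generated monoids on this one schema would thus put Exact Matching in P, unless $\mathrm{NP}=\mathrm{RP}$.

The closest earlier classification, besides \cite{AK21}, is that of Kl\'{\i}ma, Tesson, and Th\'erien \cite{KTT07}: solving systems of equations over a finite monoid is in P if the monoid is a commutative union of groups, and is NP-complete otherwise (see \cite{LZ24} for promise problems). For finite monoids, their theorem gives our algorithm for cyclic schemas. It does not apply to the restricted systems that come from acyclic schemas. Several other ideas used below also have precedents. Computing a largest support and then solving linear equations over the integers is the pattern of \cite{BGWZ20}. Our bound on witnesses for hierarchical schemas is in the style of $n$-fold and tree-fold integer programming \cite{DHOW08,CM18}. The hardness proof for paths is related to that for two-commodity flow \cite{EIS76}, and follows Feder's strategy \cite{Fed01} of simulating a ternary equality. The lifting to a free monoid is taken from \cite{AK24}.

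\section{Preliminaries}

\paragraph{Monoids and Relations}
A commutative monoid $\K=(K,+,0)$ is \emph{positive} if $a+b=0$ implies $a=b=0$. It is \emph{cancellative} if $a+b=a+c$ implies $b=c$. We write $a\sqsubseteq b$ if $a+c=b$ for some $c$. Throughout, $\K$ is a finitely generated positive commutative monoid with at least two elements, and $\N$ is the set of non-negative integers.

Attributes have countably infinite domains. A \emph{$\K$-relation} $R(X)$ over a finite set $X$ of attributes is a map from $X$-tuples to $K$ whose \emph{support}, the set of tuples with non-zero annotation, is finite. For $Y\subseteq X$, the \emph{marginal} $R[Y]$ maps a $Y$-tuple $s$ to the sum of the $R(t)$ over all $t$ with $t[Y]=s$. A collection $R_1(X_1),\ldots,R_m(X_m)$ is \emph{globally consistent} if there is a $\K$-relation over $X_1\cup\cdots\cup X_m$, called a \emph{witness}, whose marginal on each $X_i$ is $R_i$. The monoid has the \emph{transportation property} if, whenever $b_1+\cdots+b_m=c_1+\cdots+c_n$, some $m\times n$ matrix over $K$ has row sums $b_i$ and column sums $c_j$.

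\paragraph{Schemas}
A \emph{schema} is a hypergraph $H$ whose vertices are attributes, each lying in some hyperedge. Its \emph{reduction} $R(H)$ keeps only the maximal hyperedges. The hyperedges of $H[W]$ are the non-empty intersections of those of $H$ with $W$. Two attributes are \emph{adjacent} if they share a hyperedge; this defines the \emph{primal graph}. A \emph{join tree} is a tree on the hyperedges in which those containing any given attribute form a subtree. A schema is \emph{acyclic} if it has a join tree, and \emph{cyclic} otherwise. It is acyclic if and only if its primal graph is chordal and every clique lies in a hyperedge \cite{BFMY83}.

We call $H$ an \emph{interval} schema if $R(H)$ has a join tree that is a path. We call it \emph{hierarchical} if, for every two attributes, the sets of hyperedges of $R(H)$ that contain them are nested or disjoint. Hierarchical schemas are interval, and interval schemas are acyclic. Both inclusions are strict. The path $P_3$, with hyperedges $\{B_1,B_2\}$, $\{B_2,B_3\}$, $\{B_3,B_4\}$, is interval but not hierarchical. The schema with hyperedges
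\begin{equation}\label{eq:net}
\{B_1,B_2,B_3\},\quad \{B_1,B_4\},\quad \{B_2,B_5\},\quad \{B_3,B_6\}
\end{equation}
is acyclic but not interval. We write $C_n$ for the cycle on $B_1,\ldots,B_n$, and $H_n$ for the schema of all $(n-1)$-element subsets of $\{B_1,\ldots,B_n\}$.

\begin{lemma}\label{lem:schemas}
Let $H$ be a schema.
\begin{enumerate}\itemsep=0pt
\item If $H$ is cyclic, then some $R(H[W])$ is isomorphic to $C_n$ with $n\geq4$ or to $H_n$ with $n\geq3$.
\item If $H$ is acyclic and not interval, then it has an \emph{asteroidal triple}: three attributes such that every two are joined by a path in the primal graph that avoids the third and all its neighbors.
\item If $H$ is acyclic and not hierarchical, then some $R(H[W])$ is isomorphic to $P_3$.
\end{enumerate}
\end{lemma}

\begin{proof}
For part 1, see \cite[Lemma 3]{AK21}. If $H$ is acyclic, then the hyperedges of $R(H)$ are the maximal cliques of the primal graph. They can be arranged in a join path exactly when this graph is an interval graph \cite{GH64}, and a chordal graph that is not an interval graph has an asteroidal triple \cite{LB62}. This gives part 2.

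In part 3, there are adjacent attributes $B_2,B_3$, a maximal clique containing $B_2$ but not $B_3$, and one containing $B_3$ but not $B_2$. By maximality, the first contains some $B_1$ not adjacent to $B_3$, and the second some $B_4$ not adjacent to $B_2$. By chordality, $B_1$ and $B_4$ are not adjacent. Take $W=\{B_1,B_2,B_3,B_4\}$.
\end{proof}

\paragraph{Generators and Fibers}
Fix a finite generating set $G$ of $\K$ that is minimal under inclusion; any such set will do. Let $h:\N^G\to K$ be the homomorphism that sends the unit vector $e_g$ to $g$. The \emph{fiber} of $a\in K$ is $F(a)=h^{-1}(a)$. By positivity, $F(0)=\{0\}$. For $A\subseteq G$, we regard $\N^A$ and $\Z^A$ as the sets of vectors that vanish outside $A$, and we write $x|_A$ for $x$ with its coordinates outside $A$ set to zero. The \emph{norm} $\norm{x}$ of $x\in\N^G$ is the sum of its coordinates. The word \emph{minimal} refers to the coordinatewise order $\leq$. The word \emph{least} refers to the well-order $\preceq$ of $\N^G$ that compares norms and breaks ties lexicographically. This order is invariant under translation.

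The relation $\{(x,y):h(x)=h(y)\}$ is \emph{semilinear}, that is, a finite union of translates of finitely generated submonoids \cite{ES69}. The semilinear sets are those definable in Presburger arithmetic \cite{GS66}. By quantifier elimination, $h(x)=h(y)$ can be tested in polynomial time.

\paragraph{The Global Consistency Problem}
The problem $\GCP(\K,H)$ asks whether a given collection of $\K$-relations, one for each hyperedge of $H$, is globally consistent. Each relation is given by listing its support, with each annotation written as a word over $G$. The problem $\AGCP(\K)$ is the same, except that an acyclic schema is part of the input.

A \emph{cell} of an instance $R_1,\ldots,R_m$ is a tuple $s$ in the support of some $R_i$, tagged with the index $i$. We write $a_s$ for its annotation. A \emph{lifted witness} is an $\N^G$-relation $w$ such that $h\circ w$ is a witness. Given a join tree, the \emph{balance equations} have one unknown $x_s$ for each cell. They state that
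\begin{equation}\label{eq:balance}
\sum_{\text{cells $s$ of $R_i$ extending $z$}}x_s\;=\sum_{\text{cells $s$ of $R_j$ extending $z$}}x_s
\end{equation}
for every edge $\{X_i,X_j\}$ of the tree and every $(X_i\cap X_j)$-tuple $z$. The next lemma restates the method of covers from \cite{AK24}.

\begin{lemma}\label{lem:lift}
An instance is globally consistent if and only if it has a lifted witness. Over an acyclic schema, this holds if and only if the balance equations have a solution with $x_s\in F(a_s)$ for every cell $s$.
\end{lemma}

\begin{proof}
A witness can be lifted entry by entry, and the marginals of a lifted witness solve the balance equations. Conversely, $\N^G$ has the transportation property, so two $\N^G$-relations with the same marginal on their common attributes have a witness \cite[Sections 4 and 5]{AK24}. Apply this along the join tree to the relations $s\mapsto x_s$.
\end{proof}

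\begin{lemma}\label{lem:np}
The problems $\GCP(\K,H)$ and $\AGCP(\K)$ are in NP. There are polynomial-time reductions from $\GCP(\K,H)$ to $\GCP(\K,R(H))$, and from $\GCP(\K,R(H[W]))$ to $\GCP(\K,H)$.
\end{lemma}

\begin{proof}
By positivity, a lifted witness is supported in the join of the supports, which has polynomial size when $H$ is fixed. Guess, for each cell, one of the finitely many pieces of the semilinear relation $h(x)=h(y)$. The existence of a lifted witness then becomes an integer program, and integer programming is in NP \cite{Sch86}. For $\AGCP(\K)$, use the balance equations instead.

For the first reduction, check that each relation on a non-maximal hyperedge is the marginal of a relation on a maximal one, and discard it. For the second, give the attributes outside $W$ a constant value, and assign to each hyperedge $X$ the marginal on $X\cap W$ of an input relation whose attributes include $X\cap W$, as in \cite[Lemma 4]{AK24}.
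\end{proof}

\section{Absorption and the Classification}

\subsection{Absorbed and Exposed Generators}

We say that $a$ \emph{absorbs} $b$ if $a+b\sqsubseteq a$. Let $Z(a)$ be the set of generators that $a$ absorbs, and let
\[
L(a)=\{y-y' : y,y'\in\N^{Z(a)}\text{ and }a+h(y)=a+h(y')\}.
\]
This is a subgroup of $\Z^{Z(a)}$.

\begin{lemma}\label{lem:abs}
The following statements hold for all $a,b\in K$ and $y\in\N^G$.
\begin{enumerate}\itemsep=0pt
\item The element $a$ absorbs $h(y)$ if and only if $y\in\N^{Z(a)}$. If $g\in Z(a)$, then $g\sqsubseteq a$. If $a\sqsubseteq b$, then $Z(a)\subseteq Z(b)$ and $L(a)\subseteq L(b)$.
\item There is a vector $\pi_a\in\N^G$ with support exactly $Z(a)$ such that $a+h(\pi_a)=a$.
\item We have $a+h(y)=a$ if and only if $y\in L(a)$.
\item If $x,x'\in F(a)$ agree outside $Z(a)$, then $x-x'\in L(a)$.
\item If $g\in G$, then $F(g)\subseteq e_g+\N^{Z(g)}$.
\end{enumerate}
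\end{lemma}

\begin{proof}
The elements absorbed by $a$ are closed under sums and are closed downwards under $\sqsubseteq$. This gives the first assertion of part 1, and the others are immediate. It follows that $a+\sum_{g\in Z(a)}g+h(z)=a$ for some $z$, which must lie in $\N^{Z(a)}$. This gives part 2.

In part 3, the direction from left to right follows from part 1. Conversely, let $y=z-z'$ with $z,z'$ as in the definition of $L(a)$. Then $a+h(y)+h(z')=a+h(z')$, and we add $h(N\pi_a-z')$ to both sides, for a large $N$.

For part 4, write $x=p+z$ and $x'=p+z'$ with $p\in\N^G$ and $z,z'\in\N^{Z(a)}$. Then $a+h(z)=h(p+z+z')=a+h(z')$. For part 5, minimality of $G$ implies that every $x\in F(g)$ has the form $e_g+z$ with $z\in\N^G$. Then $g+h(z)=g$, so $z\in\N^{Z(g)}$.
\end{proof}

\begin{lemma}\label{lem:eff}
The following statements hold.
\begin{enumerate}\itemsep=0pt
\item There is a constant $c$ such that, for all $y$, the minimal elements of $F(h(y))$ have norm at most $c\norm{y}$.
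\item There are only finitely many groups $L(a)$, and $L(h(y))$ can be computed from $y$ in polynomial time.
\item The fiber $F(a)$ is the sum of its set of minimal elements and the monoid $L(a)\cap\N^G$.
\end{enumerate}
\end{lemma}

\begin{proof}
The set of pairs $(y,x)$ with $x$ minimal in $F(h(y))$ is Presburger definable, hence semilinear. By Dickson's lemma, each $y$ has finitely many such $x$. Thus no generator of one of the submonoids involved has the form $(0,p)$ with $p\neq0$. Together with $F(0)=\{0\}$, this gives part 1.

If infinitely many groups $L(h(y))$ occurred, Dickson's lemma and monotonicity would give an infinite strictly ascending chain of subgroups of $\Z^G$, which is impossible. For each group $L$ that occurs, the set of $y$ with $L\subseteq L(h(y))$ is upward closed, so it is described by its finitely many minimal elements. This gives part 2. Part 3 follows from Lemma \ref{lem:abs}(3).
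\end{proof}

For $A\subseteq G$, define
\[
P(A)=\bigcup_{r\in A}Z(r),\qquad O(A)=A\setminus P(A),\qquad \pi_A=\sum_{r\in A}\pi_r .
\]
The support of $\pi_A$ is $P(A)$. We call $A$ \emph{closed} if $P(A)\subseteq A$, and we call the members of $O(A)$ the \emph{exposed} generators of $A$. A pair $(a,A)$ is \emph{admissible} if $A$ is closed and $g\sqsubseteq a$ for all $g\in A$. For an admissible pair, we define the \emph{exposed fiber} and the \emph{extended fiber} by
\begin{align*}
\Phi(a,A)&=\{x|_{O(A)} : x\in F(a)\cap\N^A\},\\
E(a,A)&=\{x\in\Z^A : x+N\pi_A\in F(a)\text{ for some }N\in\N\},
\end{align*}
and we put $\Lambda(a,A)=L(a)\cap\Z^{P(A)}$. A \emph{lift} of $u\in\Phi(a,A)$ is an $x\in F(a)\cap\N^A$ with $x|_{O(A)}=u$.

The proofs rest on a contrast between the two kinds of generators. An instance can count the exposed generators exactly, which is the source of hardness. The multiplicities of the other generators can be treated as integers of either sign, which is the source of the algorithms. The next two lemmas make this precise. By the \emph{tokens} of a vector $p\in\N^G$ we mean $\norm{p}$ distinct tuples, $p(g)$ of which are annotated with $g$, for each $g\in G$.

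\begin{lemma}\label{lem:tokens}
Let $A$ be closed and let $p\in\N^A$. Choose for each token of $p$ a vector in the fiber of its annotation. Then the sum of these vectors lies in $\N^A$ and agrees with $p$ on $O(A)$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:abs}(5), the sum lies in $p+\N^{P(A)}$.
\end{proof}

\begin{lemma}\label{lem:ext}
Let $(a,A)$ be admissible, and write $O,\Phi,E,\Lambda$ for the associated sets.
\begin{enumerate}\itemsep=0pt
\item If $x\in E$, then $x+\sum_{r\in A}n_r\pi_r\in F(a)\cap\N^A$ whenever all the integers $n_r$ are large enough. In particular, $\Phi=\{x|_O:x\in E\}$.
\item If $x\in E$ and $\ell\in L(a)\cap\Z^A$ with $\ell|_O\geq0$, then $x+\ell\in E$.
\item If $x\in E$, then the elements of $E$ that agree with $x$ on $O$ form the coset $x+\Lambda$.
\item If $u$ and $u+de_g$ lie in $\Phi$, where $d>0$, then $g\in Z(a)$.
\item In polynomial time, one can find an element of $E$ or report that there is none.
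\end{enumerate}
\end{lemma}

\begin{proof}
For $r\in A$ we have $r\sqsubseteq a$, hence $\pi_r\in L(a)$. Part 1 now follows from Lemma \ref{lem:abs}(3). So does part 2, because $\ell+N\pi_A\in L(a)\cap\N^G$ for large $N$. Part 3 follows from part 2 and Lemma \ref{lem:abs}(4), since $P(A)\subseteq Z(a)$. For part 4, let $x$ and $y$ be lifts of $u$ and $u+de_g$. For large $N$ we have $x+e_g\leq y+N\pi_A$, so $a+g\sqsubseteq a$. For part 5, if $E$ is non-empty, then some minimal element of $F(a)$ lies in $\N^A$. By Lemma \ref{lem:eff}(1), there are polynomially many candidates to try.
\end{proof}

\subsection{Regular, Rigid, and Rectangular Monoids}

Let $\delta_1,\ldots,\delta_k\in\Z^G$, with $k\geq0$, be non-zero vectors with pairwise disjoint supports. A \emph{box} with respect to them is a set $u+I_1\delta_1+\cdots+I_k\delta_k$, where $u\in\Z^G$ and each $I_j$ is a non-empty, possibly unbounded, interval of integers.

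\begin{definition}
The monoid $\K$ is
\begin{itemize}\itemsep=0pt
\item \emph{regular} if every element absorbs itself;
\item \emph{rigid} if every exposed fiber has at most one element;
\item \emph{rectangular} if there are non-zero vectors with pairwise disjoint supports with respect to which every non-empty exposed fiber is a box.
\end{itemize}
\end{definition}

Regularity is the classical condition that $\K$ is a union of groups. Call a generator $g$ \emph{regular} if $g\in Z(g)$. By Lemma \ref{lem:abs}(1), $\K$ is regular if and only if all its generators are. A regular generator is never exposed. Hence regular monoids are rigid, and clearly rigid monoids are rectangular. Unfolding the definition, $\K$ is rigid if and only if, whenever $h(x)=h(y)$ and $x(g)\neq y(g)$, some generator in the support of $x+y$ absorbs $g$.

We can now state the main result.

\begin{theorem}\label{thm:main}
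Let $\K$ be a finitely generated positive commutative monoid, with annotations written as words in the generators, and let $H$ be a schema.
\begin{enumerate}\itemsep=0pt
\item If $H$ is hierarchical, then $\GCP(\K,H)$ is in P.
\item If $H$ is interval but not hierarchical, and $\K$ is finite or cancellative, then $\GCP(\K,H)$ is in P if $\K$ is rectangular, and is NP-complete otherwise.
\item If $H$ is acyclic but not interval, then $\GCP(\K,H)$ is in P if $\K$ is rigid, and is NP-complete otherwise.
\item If $H$ is cyclic, then $\GCP(\K,H)$ is in P if $\K$ is regular, and is NP-complete otherwise.
\end{enumerate}
Moreover, $\AGCP(\K)$ is in P if $\K$ is rigid, and is NP-complete otherwise.
\end{theorem}

Membership in NP is Lemma \ref{lem:np}. Part 1 is proved in Section \ref{sec:hier}, part 4 in Section \ref{sec:cyclic}, part 3 and the last assertion in Section \ref{sec:acyclic}, and part 2 in Section \ref{sec:interval}. We first draw some consequences.

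\begin{corollary}\label{cor:four}
Let $\K$ be a finitely generated positive commutative monoid that is finite or cancellative. Then $\GCP(\K,H)$ is in P for the schemas in the following table, and is NP-complete for all other schemas.
\begin{center}
\upshape
\begin{tabular}{ll}
\toprule
Monoid & Schemas\\
\midrule
regular & all\\
rigid, not regular & acyclic\\
rectangular, not rigid & interval\\
not rectangular & hierarchical\\
\bottomrule
\end{tabular}
\end{center}
No finite monoid falls in the second row, and a non-trivial cancellative monoid falls in it if and only if it is free.
\end{corollary}

\begin{proof}
Only the last sentence needs proof. If $\K$ is finite and $g$ is a non-regular generator, then $ng=n'g$ for some $0<n<n'$. Hence $\Phi(ng,\{g\}\cup Z(g))$ contains both $ne_g$ and $n'e_g$. If $\K$ is cancellative, then by positivity no generator is absorbed by anything. So $\K$ is not regular, and it is rigid if and only if $h$ is injective.
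\end{proof}

\begin{example}
The transportation property implies rigidity. To see this, let $(a,A)$ be admissible with $a\neq0$, and let $x,y\in F(a)\cap\N^A$. Take a matrix whose row sums are the annotations of the tokens of $x$ and whose column sums are those of the tokens of $y$, and lift its entries to $\N^G$. By Lemma \ref{lem:tokens}, the sum of the lifted entries agrees on $O(A)$ with both $x$ and $y$. The converse implication fails. The truncated powersets $\mathbb{P}_k$ of \cite{AK24}, with $k\geq3$, lack the transportation property, but they are idempotent and hence regular.
\end{example}

\begin{example}
Let $\N_2$ be $\{0,1,2\}$ with addition truncated at $2$. Its only generator is $1$, which absorbs no generator, and its fibers are $\{0\}$, $\{1\}$, and $\{2,3,\ldots\}$. So $\N_2$ falls in the third row of the table. In particular, $\GCP(\N_2,P_3)$ is in P, although pairwise consistency does not imply global consistency in this case \cite{AK24}. Next, consider $\{0,p,q,\infty\}$, where the sum of any two non-zero elements is $\infty$. The exposed fiber $\Phi(\infty,\{p,q\})=\{(i,j)\in\N^2:i+j\geq2\}$ is not a box, so this monoid falls in the fourth row.
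\end{example}

\begin{example}\label{ex:canc}
Let $\K$ be cancellative and let $L=\{x-y:h(x)=h(y)\}$. Then $L$ is a group, $F(h(x))=(x+L)\cap\N^G$, and every non-zero vector of $L$ has coordinates of both signs. All generators of every set $A$ are exposed. It follows that $\K$ is rectangular if and only if $L$ has a basis with pairwise disjoint supports. If $\K$ is a submonoid of $\N$ with $d$ minimal generators, then $L$ has rank $d-1$, and such a basis exists if and only if $d\leq2$. Thus $\K$ falls in the second, third, or fourth row according as $d=1$, $d=2$, or $d\geq3$. The monoids $\N\setminus\{1\}$ and $\N\setminus\{1,2\}$ have $d=2$ and $d=3$.
\end{example}

\section{Hierarchical Schemas are Always Tractable}\label{sec:hier}

\begin{proposition}
If $H$ is hierarchical, then $\GCP(\K,H)$ is in P.
\end{proposition}

\begin{proof}
By Lemma \ref{lem:np}, we may assume that $H=R(H)$. For an instance $I$, let $\norm{I}$ be the total length of its annotations, and let $\Sigma(I)\subseteq\N^G$ be the set of total sums of its lifted witnesses. We describe $\Sigma(I)$ by a recursion, in the course of which relations may come to have equal or empty sets of attributes.
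\begin{enumerate}\itemsep=0pt
\item[(a)] If $I$ is a single relation with no attributes and with value $a$, then $\Sigma(I)=F(a)$.
\item[(b)] Suppose that some attribute occurs in all relations. For each value $v$ that it takes in a cell, let $I_v$ be obtained by selecting this value and dropping the attribute. Then $\Sigma(I)=\sum_v\Sigma(I_v)$.
\item[(c)] Otherwise, $I$ splits into two non-empty collections $I_1,I_2$ with no common attribute. Indeed, let $I_1$ be a maximal set of the form ``all relations containing a given attribute'', or any one relation if there are no attributes. Then $\Sigma(I)=\Sigma(I_1)\cap\Sigma(I_2)$, by the transportation property of $\N^G$.
\end{enumerate}

\begin{claim}
For each schema in the recursion there is a constant $c$ such that every $\Sigma(I)$ has the form $Q+C$, where $Q\subseteq\N^G$ is a set of vectors of norm at most $c\norm{I}$, and $C$ is a submonoid of $\N^G$ generated by vectors of norm at most $c$.
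\end{claim}

We use induction, together with Gordan's lemma: the non-negative integer solutions of a homogeneous system of linear equations with integer coefficients form a finitely generated monoid. In case (a), the claim follows from this and Lemma \ref{lem:eff}. In case (b), add up the sets $Q$ and add up the monoids $C$. The same constant works, since $\norm{I}=\sum_v\norm{I_v}$.

In case (c), let $\Sigma(I_i)=Q_i+C_i$, and let the columns of the matrix $M_i$ be the generators of $C_i$. There are finitely many possible pairs $M_1,M_2$. For each, fix a finite generating set of the monoid of non-negative integer solutions $(p_1,p_2,\lambda_1,\lambda_2)$ of
\[
p_1+M_1\lambda_1=p_2+M_2\lambda_2 .
\]
Call the common vector on the two sides the \emph{value} of the solution. The values of the generators with $p_1=p_2=0$ generate $C=C_1\cap C_2$, and $\Sigma(I)+C=\Sigma(I)$. Every $x\in\Sigma(I)$ is the value of a solution with $p_i\in Q_i$. Write this solution as a sum of generators. At most $\norm{p_1}+\norm{p_2}$ of the summands are non-zero in the first two components. Their sum is a solution with the same $p_1,p_2$, so its value $x'$ lies in $\Sigma(I)$ and has norm $O(\norm{I})$. Since $x\in x'+C$, the claim follows.

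By the claim, the input $I$ is globally consistent if and only if $\Sigma(I)$ contains a vector of norm at most $N=c\norm{I}$. Using (a)--(c), we compute, for every instance $I'$ in the recursion, the vectors of $\Sigma(I')$ of norm at most $N$. There are polynomially many such instances, and each list has at most $(N+1)^{|G|}$ members.
\end{proof}

\section{Cyclic Schemas and Regularity}\label{sec:cyclic}

Given an instance, let $T$ be the join of the supports of its relations. For a tuple $t\in T$ and for a cell $s$, define the sets of \emph{available} generators
\[
A_t=\{g\in G: g\sqsubseteq a_{s'}\text{ for all cells $s'$ that $t$ extends}\},\qquad
A_s=\bigcup_{t\in T\text{ extending }s}A_t .
\]
These sets are closed, and $(a_s,A_s)$ is admissible. Put $E_s=E(a_s,A_s)$. Every lifted witness $w$ has $w(t)\in\N^{A_t}$, so its marginal at $s$ lies in $E_s$.

Let $\pi$ be the $\N^G$-relation that maps each $t\in T$ to $\pi_{A_t}$. Its marginal $\pi(s)$ at a cell $s$ has the form $\sum_{r\in A_s}n_r\pi_r$ with all $n_r\geq1$. By Lemma \ref{lem:ext}(1),
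\begin{equation}\label{eq:pump}
x\in E_s\quad\Longrightarrow\quad x+N\pi(s)\in F(a_s)\text{ for all large }N .
\end{equation}

\begin{proposition}
If $\K$ is regular, then $\GCP(\K,H)$ is in P for every schema $H$.
\end{proposition}

\begin{proof}
Consider the system with unknowns $w(t)\in\Z^{A_t}$, for $t\in T$, which requires the marginal at each cell $s$ to lie in $E_s$. A lifted witness is a solution. Conversely, $P(A_t)=A_t$ by regularity. So if $w$ is a solution and $N$ is large, then $w+N\pi$ is non-negative, and it is a lifted witness by \eqref{eq:pump}.

No generator is exposed, so by Lemmas \ref{lem:eff} and \ref{lem:ext} each $E_s$ is empty or is a coset that we can compute. As $T$ has polynomial size, we are left with a system of linear equations over $\Z$ of polynomial size. Such systems are solvable in polynomial time \cite{Sch86}.
\end{proof}

For hardness we use \emph{Triangle Partition}, which is NP-complete by results of Holyer \cite{Hol81} and Colbourn \cite{Col84}. The input is a tripartite graph with parts $D_1,D_2,D_3$. The question is whether its set $S\subseteq D_1\times D_2\times D_3$ of triangles has a subset $M$ that covers every edge exactly once. We write $k_e$ for the number of triangles that contain the edge $e$, and we may assume that $k_e\geq1$ for all $e$. The next proof adapts the reductions for bags in \cite{AK21}.

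\begin{proposition}
If $\K$ is not regular and $H$ is cyclic, then $\GCP(\K,H)$ is NP-hard.
\end{proposition}

\begin{proof}
Let $g$ be a non-regular generator. By Lemma \ref{lem:abs}(5), every $x\in F(g)$ has $x(g)=1$. By Lemmas \ref{lem:schemas} and \ref{lem:np}, it suffices to treat $H_n$ and $C_n$. In both cases, $B_i$ ranges over $D_i$ for $i\leq3$.

For $H_n$, let $B_4,\ldots,B_n$ range over $\{0,1\}$. For $i\leq3$, the relation that omits $B_i$ is defined on the tuples $(e,\varepsilon)$, where $e$ is an edge that avoids $D_i$ and $\varepsilon\in\{0,1\}^{n-3}$. The annotation is $g$ if $\varepsilon$ has even weight, and $(k_e-1)g$ otherwise. For $i>3$, the relation that omits $B_i$ gives the annotation $g$ to every tuple whose first three entries form a triangle.

If $M$ is a solution, we get a witness by annotating $(\tau,\varepsilon)$ with $g$ when $\tau\in M$ and $\varepsilon$ has even weight, and when $\tau\in S\setminus M$ and $\varepsilon$ has odd weight. Conversely, let $w$ be a lifted witness. The $g$-coordinates of the vectors $w(\tau,0,\ldots,0)$ are non-negative integers that vanish unless $\tau\in S$, and they add up to $1$ over each edge. So they define a solution.

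For $C_n$, let $B_4,\ldots,B_n$ range over $D_3$. The relations on $\{B_1,B_2\}$, $\{B_2,B_3\}$, and $\{B_n,B_1\}$ annotate each edge of the graph with $g$. The other relations annotate $(v,v)$ with $d_vg$, where $d_v$ is the number of neighbors of $v\in D_3$ in $D_2$. A solution $M$ gives a witness that annotates $(\tau_1,\tau_2,\tau_3,\ldots,\tau_3)$ with $g$ for $\tau\in M$. Conversely, a lifted witness is supported on tuples of this form with $\tau\in S$, and its $g$-coordinates again define a solution.
\end{proof}

\section{Acyclic Schemas and Rigidity}\label{sec:acyclic}

\subsection{Rigid Monoids are Tractable}

\begin{lemma}\label{lem:relax}
An instance over an acyclic schema is globally consistent if and only if the balance equations have a solution with $x_s\in E_s$ for every cell $s$. The sets $A_s$ can be computed in polynomial time, even if the schema is part of the input.
\end{lemma}

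\begin{proof}
The marginals of a lifted witness form such a solution. Conversely, if $(x_s)$ is such a solution, then $(x_s+N\pi(s))$ also solves the balance equations. For large $N$, we conclude by \eqref{eq:pump} and Lemma \ref{lem:lift}.

For each $g\in G$, form the ordinary relations that consist of the cells $s$ with $g\sqsubseteq a_s$. Then $g\in A_s$ if and only if $s$ extends to a tuple in the join of these relations. Over an acyclic schema, all such cells are found in polynomial time by semijoins \cite{Yan81}.
\end{proof}

\begin{proposition}
If $\K$ is rigid, then $\AGCP(\K)$ is in P.
\end{proposition}

\begin{proof}
By rigidity and Lemma \ref{lem:ext}, each $E_s$ is empty or is a coset of $\Lambda(a_s,A_s)$ that we can compute. The condition in Lemma \ref{lem:relax} is therefore a system of linear equations over $\Z$ of polynomial size.
\end{proof}

\subsection{Asteroidal Triples are Hard for All Other Monoids}

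The next proposition applies in particular to the schema \eqref{eq:net}, so it also proves the hardness of $\AGCP(\K)$.

\begin{proposition}
If $\K$ is not rigid and $H$ is acyclic but not interval, then $\GCP(\K,H)$ is NP-hard.
\end{proposition}

\begin{proof}
Choose an admissible pair $(a,A)$ such that $\Phi(a,A)$ has at least two elements. Let $u\prec v$ be its two least elements, and let $x$ and $y$ be lifts of them. Note that $a\neq0$. If $k$ elements of $\Phi(a,A)$ add up to $(k-1)u+v$, then one of them is $v$ and the others are $u$. Indeed, all of them are $\succeq u$ and at least one is $\succeq v$, so equality must hold throughout.

Let $B_1,B_2,B_3$ be an asteroidal triple. Let $V_i$ be the vertex set of a path that joins the other two members of the triple and avoids $B_i$ and its neighbors. A hyperedge that contains $B_i$ misses $V_i$, so it contains no other member of the triple, and it meets the other two paths. The hyperedges that meet $V_i$ form a subtree of a join tree. These three subtrees intersect pairwise, so they have a common node $X_0$. This hyperedge contains no member of the triple.

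Take an instance of Triangle Partition. Give each edge $e$ the tokens of the vector $(k_e-1)x+y$. A \emph{record} consists of a triangle $\tau\in S$ and, for $i=1,2,3$, a token $q_i$ of the edge of $\tau$ that avoids $D_i$. We encode a record as a tuple over all attributes of $H$. The value of an attribute $B$ is the list $(\tau_i:B\in V_i)$, followed by the name of $q_i$ if $B=B_i$. For each hyperedge $X$, we define a relation whose support consists of the projections of the encoded records on $X$.
\begin{itemize}\itemsep=0pt
\item If $B_i\in X$, then such a projection specifies precisely an edge that avoids $D_i$ and a token of that edge. It receives the annotation of the token.
\item If $X$ contains no $B_i$, then such a projection specifies precisely the vertices $\tau_i$ with $X\cap V_i\neq\emptyset$. It receives the annotation $ka$, where $k$ is the number of triangles that contain these vertices.
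\end{itemize}
The construction takes polynomial time. The relation on $X_0$ lists the triangles, each with annotation $a$.

Suppose that $M$ is a solution. Assign the vector $y$ to the triangles in $M$, and $x$ to the others. The tokens of each edge can be dealt out to the triangles on that edge so that every triangle receives the tokens of its own vector. Each triangle thus receives three sets of tokens with the same annotations. Match them into triples of tokens with a common annotation $g$, and annotate the resulting encoded record with $g$. This is a witness.

Conversely, let $w$ be a lifted witness and let $t$ be in its support. Consecutive attributes on the path $V_i$ share a hyperedge, so all attributes in $V_i$ show the same vertex $\tau_i$ in $t$. The relation on $X_0$ shows that $\tau=(\tau_1,\tau_2,\tau_3)$ is a triangle. Let $z_\tau$ be the sum of $w(t)$ over all $t$ that show $\tau$. This is a marginal of $w$ on $X_0$, so $z_\tau\in F(a)$. For an edge $e$ that avoids $D_i$, take the marginal of $w$ on a hyperedge that contains $B_i$. By Lemma \ref{lem:tokens}, the sum of $z_\tau$ over the triangles on $e$ lies in $\N^A$, and its restriction to $O(A)$ is $(k_e-1)u+v$. Hence these $k_e$ vectors $z_\tau|_{O(A)}$ lie in $\Phi(a,A)$, and exactly one of them is $v$. So $\{\tau: z_\tau|_{O(A)}=v\}$ is a solution.
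\end{proof}

\section{Interval Schemas and Rectangularity}\label{sec:interval}

When the join tree is a path, the balance equations describe a flow with values in $\Z^G$. We show that, for finite or cancellative $\K$, either this flow splits into independent integer flows, or it can copy a bit three ways.

\subsection{Switches}\label{sec:switch}

\begin{definition}
A \emph{switch} consists of an admissible pair $(a,A)$ with $a\neq0$, and lifts $x,y$ of elements $u,v\in\Phi(a,A)$, such that $p+q=u+v$ with $p,q\in\Phi(a,A)$ implies $\{p,q\}=\{u,v\}$. Its \emph{context} is $A$ and its \emph{difference} is $y-x$. It is \emph{idle} if $u=v$.
\end{definition}

Exchanging $x$ and $y$ gives a switch with the opposite difference. Finite monoids and cancellative monoids each come with a supply of standard switches.

\paragraph{Finite Monoids}
Let $g$ be a non-regular generator of a finite monoid. The set $A_g=\{g\}\cup Z(g)$ is closed, and $O(A_g)=\{g\}$. Let $d_g$ be the smallest positive value of $y(g)-x(g)$ over all $x,y\in\N^{A_g}$ with $h(x)=h(y)$. It exists because $K$ is finite. Fix a pair that attains it, and put $m_g=y-x$ and $b_g=h(y)$. If $g\in Z(a)$, then $A_g\subseteq Z(a)$. Therefore,
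\begin{equation}\label{eq:move}
g\in Z(a)\quad\Longrightarrow\quad m_g\in L(a).
\end{equation}
The pair $(b_g,A_g)$ is admissible, and $g\in Z(b_g)$ by Lemma \ref{lem:ext}(4). By \eqref{eq:move} and Lemma \ref{lem:ext}(2), the set $\Phi(b_g,A_g)$ is closed under adding $d_ge_g$. By the choice of $d_g$, it equals $u+\N d_ge_g$ for some $u$. If $x'$ is a lift of $u$ and $N$ is large, then $x'+N\pi_{A_g}$ and $x'+m_g+N\pi_{A_g}$ lift the two least elements of this set. They form a switch with context $A_g$ and difference $m_g$.

If $A$ is closed and $g\in O(A)$, then $A_g\subseteq A$ and $m_g|_{O(A)}=d_ge_g$. Hence, by \eqref{eq:move} and Lemma \ref{lem:ext}(2), every exposed fiber with least element $u$ satisfies
\begin{equation}\label{eq:finbox}
\Phi(a,A)\;\supseteq\;u+\sum_{g\in O(A)\cap Z(a)}\N d_ge_g .
\end{equation}

\paragraph{Cancellative Monoids}
Let $L$ be the group from Example \ref{ex:canc}. If $A$ is minimal among the supports of its non-zero vectors, then $L\cap\Z^A$ is infinite cyclic. We call its two generators \emph{circuits}. By induction on the size of the support, every vector of $L$ is a rational combination of circuits whose supports lie within its own. Write a circuit with support $A$ as $y-x$, where $x,y\in\N^A$ have disjoint supports. Both are non-zero, so $\Phi(h(x),A)=\{x,y\}$. Thus every circuit is the difference of a switch whose context is its support.

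\subsection{Rectangular Monoids are Tractable}

\begin{lemma}\label{lem:param}
Let $\K$ be rectangular, and finite or cancellative. There are vectors $m_1,\ldots,m_k\in\Z^G$ and generators $g_1,\ldots,g_k$ with $m_j(g_j)\neq0$, such that every non-empty extended fiber can be written, in polynomial time, as
\[
E(a,A)=x^0+I_1m_1+\cdots+I_km_k+\Lambda(a,A),
\]
where each $I_j$ is an interval that contains $0$. Moreover, $m_i(g_j)=0$ whenever $i\neq j$, $I_i\neq\{0\}$, and $g_j\notin P(A)$.
\end{lemma}

\begin{proof}
Let $\delta_1,\delta_2,\ldots$ be the vectors given by rectangularity. If $\K$ is cancellative, then $E(a,A)=\Phi(a,A)$ and $\Lambda(a,A)=\{0\}$. Take $m_j=\delta_j$ and any $g_j$ in its support. All elements of a fiber are minimal, so by Lemma \ref{lem:eff}(1) the box can be listed in polynomial time.

Let $\K$ be finite. For each non-regular generator $g$, the set $\Phi(b_g,A_g)=u+\N d_ge_g$ is a box, so some $\delta_j$ equals $\pm d_ge_g$. Any other $\delta_j$ is supported on regular generators, which are never exposed. Thus every non-empty $\Phi(a,A)$ is a product, over $g\in O(A)$, of arithmetic progressions with difference $d_g$. By Lemma \ref{lem:ext}(4), the progression is a single point unless $g\in Z(a)$. So equality holds in \eqref{eq:finbox}.

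Let the $g_j$ be the non-regular generators, let $m_j=m_{g_j}$, and let $x^0$ be a lift of the least element of $\Phi(a,A)$. Put $I_j=\N$ if $g_j\in O(A)\cap Z(a)$, put $I_j=\Z$ if $g_j\in P(A)$, and put $I_j=\{0\}$ otherwise. In the second case, $m_j\in\Lambda(a,A)$ by \eqref{eq:move}. The formula now follows from Lemma \ref{lem:ext}(2) and (3). If $I_i\neq\{0\}$, then $g_i\in A$, so the support of $m_i$ lies in $\{g_i\}\cup P(A)$. This gives the last assertion. Finally, there are only finitely many pairs $(a,A)$.
\end{proof}

\begin{proposition}
If $\K$ is rectangular, and finite or cancellative, then $\GCP(\K,H)$ is in P for every interval schema $H$.
\end{proposition}

\begin{proof}
By Lemma \ref{lem:np}, we may assume that $H$ has a join tree that is a path. We test the condition in Lemma \ref{lem:relax}. If some $E_s$ is empty, we reject. Otherwise, write $E_s=x^0_s+\sum_jI_{s,j}m_j+\Lambda_s$ as in Lemma \ref{lem:param}. The algorithm has two steps, and it accepts if both succeed.
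\begin{enumerate}\itemsep=0pt
\item Find a solution of the balance equations of the form $x_s=x_s^0+\sum_j\lambda_{s,j}m_j+\ell_s$. Here $\ell_s\in\Lambda_s$, and the $\lambda_{s,j}$ are arbitrary integers, except that $\lambda_{s,j}=0$ if $I_{s,j}=\{0\}$.
\item For each $j$ separately, find integers $\mu_{s,j}$ that satisfy the balance equations and the bounds $\lambda_{s,j}+\mu_{s,j}\in I_{s,j}$.
\end{enumerate}
The first step is a system of linear equations over $\Z$. For the second, orient the join path and write each balance equation as ``earlier side minus later side equals zero''. Every unknown then occurs at most once with coefficient $1$ and at most once with coefficient $-1$. So the matrix is totally unimodular. The bounds are integers, so an integer solution exists, and can be found in polynomial time, whenever a rational solution exists \cite{Sch86}.

If both steps succeed, then the vectors $x_s+\sum_j\mu_{s,j}m_j$ lie in $E_s$ and solve the balance equations.

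Conversely, suppose that $y_s\in E_s$ is a solution, with coefficients $\lambda'_{s,j}\in I_{s,j}$. Then the first step succeeds. Let $(x_s)$ be the solution that it returns, and put
\[
\mu_{s,j}=\frac{y_s(g_j)-x_s(g_j)}{m_j(g_j)} .
\]
For each $j$, these rational numbers satisfy the balance equations. If $g_j\notin P(A_s)$, then $\Lambda_s$ vanishes at $g_j$, and the last assertion of Lemma \ref{lem:param} gives $\mu_{s,j}=\lambda'_{s,j}-\lambda_{s,j}$. So the bound at $s$ holds. If $g_j\in P(A_s)$, then $\K$ is finite and we chose $I_{s,j}=\Z$, so there is no bound at $s$. Hence the second step succeeds.
\end{proof}

\subsection{Paths are Hard for the Other Finite or Cancellative Monoids}

\begin{definition}
A \emph{junction} consists of a closed set $A$ and switches $\sigma_0,\sigma_1,\ldots,\sigma_k$, where $k\geq3$ and $\sigma_0$ is idle, whose contexts are contained in $A$ and whose differences $\Delta_0,\ldots,\Delta_k$ satisfy the following conditions:
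\begin{enumerate}\itemsep=0pt
\item[(J1)] $\Delta_0+\Delta_1+\cdots+\Delta_k=0$;
\item[(J2)] $\sum_{j\in J}\Delta_j|_{O(A)}\neq0$ for every non-empty proper subset $J$ of $\{1,\ldots,k\}$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:junction}
If $\K$ is finite or cancellative and is not rectangular, then it has a junction.
\end{lemma}

\begin{proof}
In the cancellative case, choose one circuit from each pair of opposite circuits. Suppose that two chosen circuits are both non-zero at some coordinate. Eliminating that coordinate gives a vector of $L$, which is a rational combination of circuits that vanish there. So the chosen circuits are linearly dependent. Hence some non-empty multiset of circuits, with no two opposite members, has sum zero. A minimal such multiset has at least three members. The corresponding switches form a junction with $A=G$, where $\sigma_0$ is the idle switch with context $\{g\}$ and $x=y=e_g$, for any $g$.

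We may therefore assume that we have vectors $\delta_j$ with pairwise disjoint supports: the chosen circuits in the cancellative case, and the vectors $d_ge_g$ in the finite case. Since $\K$ is not rectangular, some non-empty $\Phi=\Phi(a,A)$ is not a box with respect to them. Let $u$ be its least element. Let $Q$ be the right-hand side of \eqref{eq:finbox} in the finite case, and let $Q=(u+\sum_j\Z\delta_j)\cap\N^A$ in the cancellative case. In both cases, $Q$ is a box contained in $\Phi$. Furthermore, if $p,q\in Q$ and $p+q-u\in\Phi$, then $p+q-u\in Q$.

Let $v$ be the least element of $\Phi\setminus Q$. If $p+q=u+v$ with $p,q\in\Phi$, then $p$ and $q$ are not both in $Q$. So one of them is $\succeq v$ and the other is $\succeq u$, which forces $\{p,q\}=\{u,v\}$. Thus any lifts of $u$ and $v$ form a switch $\sigma$ with context $A$.

The vector $\delta=v-u$ is non-zero, and it is not of the form $\pm\delta_j$. In the cancellative case, this is because $v\notin Q$. In the finite case, $\delta=-d_ge_g$ contradicts $u\prec v$, while $\delta=d_ge_g$ gives $g\in Z(a)$ by Lemma \ref{lem:ext}(4), and hence $v\in Q$. On the other hand, in both cases some positive multiple of $\delta$ is an integer combination of the $\delta_j$. Let
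\[
n\delta=\sum_jc_j\delta_j
\]
be the smallest such multiple. If $c_j\neq0$, then the support of $\delta_j$ lies in that of $\delta$, hence in $O(A)$. By Section \ref{sec:switch}, there is then a switch with context contained in $A$ whose difference restricts to $-\mathrm{sign}(c_j)\delta_j$ on $O(A)$. Let $\sigma_1,\ldots,\sigma_k$ consist of $|c_j|$ copies of this switch, for each $j$, together with $n$ copies of $\sigma$.

We have $k\geq3$, because $\delta$ is neither $0$ nor $\pm\delta_j$. Suppose that the differences in some subfamily add up to zero on $O(A)$. By the choice of $n$, the subfamily contains none or all of the copies of $\sigma$. As the $\delta_j$ are linearly independent, it is then empty or the whole family. This proves (J2).

The sum $\varepsilon=\Delta_1+\cdots+\Delta_k$ lies in $\Z^{P(A)}$. In the cancellative case it is zero, and we take $\sigma_0$ as before, with $g\in A$. In the finite case, let $b$ be an idempotent positive multiple of $\sum_{g\in A}g$. Then $(b,A)$ is admissible, $\Phi(b,A)$ is non-empty, and $A\subseteq Z(b)$. By the definition of $L(b)$, it contains the difference of every switch with context contained in $A$. So $\varepsilon\in\Lambda(b,A)$. Let $x$ be a lift of the least element of $\Phi(b,A)$. By Lemma \ref{lem:ext}, for large $N$ the vectors $x+N\pi_A$ and $x-\varepsilon+N\pi_A$ are also lifts of this element. They form an idle switch $\sigma_0$ with difference $-\varepsilon$, which gives (J1).
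\end{proof}

\begin{proposition}\label{prop:path}
If $\K$ has a junction, then $\GCP(\K,P_3)$ is NP-hard.
\end{proposition}

\begin{proof}
A \emph{network} is a bipartite graph with a non-zero label $a_e\in K$ on each edge $e$ and a \emph{demand} $p_z\in\N^G$ at each vertex $z$. It defines an instance over $P_3$, in which $B_2$ ranges over the left vertices and $B_3$ over the right vertices. The middle relation lists the labeled edges. The two outer relations contain, for each vertex $z$ on the corresponding side, the tokens of $p_z$ as tuples that extend $z$. Lemmas \ref{lem:lift} and \ref{lem:tokens} give two facts.
\begin{enumerate}\itemsep=0pt
\item[(i)] If there are vectors $f_e\in F(a_e)$ that add up to $p_z$ at every vertex $z$, then the instance is globally consistent.
\item[(ii)] If the instance is globally consistent, then there are vectors $f_e\in F(a_e)$ such that, for every vertex $z$ and every closed set $A'$ with $p_z\in\N^{A'}$, their sum at $z$ lies in $\N^{A'}$ and agrees with $p_z$ on $O(A')$.
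\end{enumerate}

Let the switch $\sigma_j$ of the junction consist of $(a_j,A_j)$ and of the lifts $x_j,y_j$ of $u_j,v_j$. A \emph{wire of type $j$} between a left vertex and a right vertex is a path of three edges with label $a_j$, whose two inner vertices are new and have demand $x_j+y_j$. These two demands are met if the edges carry $x_j,y_j,x_j$, and also if they carry $y_j,x_j,y_j$. Conversely, for vectors as in (ii), the three edges carry vectors in $\N^{A_j}$. By the definition of a switch, their restrictions to $O(A_j)$ are either $u_j,v_j,u_j$ or $v_j,u_j,v_j$. We call the wire \emph{off} in the first case and \emph{on} in the second.

Since $O(A)\cap A_j\subseteq O(A_j)$, both end edges of the wire agree on $O(A)$ with $x_j$ if it is off, and with $y_j$ if it is on. For $j\geq1$, the two states are distinct by (J2). For $j=0$, the vectors $x_0$ and $y_0$ agree on $O(A)$.

We reduce from positive 1-in-3 satisfiability \cite{Sch78}: given clauses of three variables each, can exactly one variable in every clause be made true? For each clause, create a left vertex and a right vertex, both with demand $2x_1+y_1$. For each variable with $n$ occurrences, create left vertices $z_1,\ldots,z_n$ and right vertices $z'_1,\ldots,z'_n$, all with demand $x_0+x_1+\cdots+x_k$. For $i=1,\ldots,n$, add the following wires:
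\begin{itemize}\itemsep=0pt
\item one of each of the types $0,3,4,\ldots,k$ between $z_i$ and $z'_i$;
\item one of type $2$ between $z_{i+1}$ and $z'_i$, with indices taken modulo $n$;
\item one of type $1$ from $z_i$ to the right vertex of the clause of the $i$-th occurrence, and one of type $1$ from $z'_i$ to the left vertex of that clause.
\end{itemize}
Every vertex of a variable meets exactly one wire of each type.

Given a satisfying assignment, let all wires of a true variable carry $y_j,x_j,y_j$, and let all wires of a false variable carry $x_j,y_j,x_j$. By (J1), all demands are met, and (i) applies.

Conversely, take vectors as in (ii). At a vertex of a variable, let $J$ be the set of types $j\geq1$ whose wire is on. Then $\sum_{j\in J}\Delta_j|_{O(A)}=0$, so by (J2) these $k$ wires are all on or all off. The wires of types $2$ and $3$ connect all the vertices of the variable. Hence all its wires of type $1$ are in the same state, which we take as its truth value. At a clause vertex, (ii) with $A'=A_1$ shows that exactly one of the three wires is on.
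\end{proof}

By Lemmas \ref{lem:schemas}(3) and \ref{lem:np}, hardness passes from $P_3$ to every acyclic schema that is not hierarchical. Lemma \ref{lem:junction} and Proposition \ref{prop:path} thus complete the proof of Theorem \ref{thm:main}.

\section{A Monoid for Exact Matching}

\emph{Exact Matching} \cite{PY82} asks whether a graph with red and blue edges has a perfect matching with a prescribed number of red edges. It is in RP \cite{MVV87}. A deterministic polynomial-time algorithm has been announced for bipartite graphs \cite{Du26}, but none is known for general graphs; see \cite{Goe26}. We show that this problem lies in the case that Theorem \ref{thm:main}(2) leaves out.

\begin{theorem}\label{thm:em}
There is a finitely generated positive commutative monoid $\mathbb{M}$ such that Exact Matching many-one reduces to $\GCP(\mathbb{M},P_3)$, and $\GCP(\mathbb{M},P_3)$ reduces to a conjunction of instances of Exact Matching, both in polynomial time. Consequently, if $\GCP(\mathbb{M},P_3)$ is in P or is NP-complete, then Exact Matching is in P or $\mathrm{NP}=\mathrm{RP}$.
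\end{theorem}

\paragraph{The Monoid}
Let $\mathbb{D}$ be the commutative monoid of quadruples $(U,i,j,n)$, where $U\subseteq\{\fk,\fr,\fb\}$ is a set of \emph{flags}, $i,j\in\N$, and $n\in\Z$. The operation is union in the first component and addition in the others. Declare two distinct quadruples equivalent if they have the same set $U$ and one of the following holds:
\begin{itemize}\itemsep=0pt
\item $U=\{\fk\}$, and they have the same value of $i+j$, which is positive;
\item $U=\{\fr\}$, and their numerical parts differ by an element of $\Lambda_\fr=\{(i,j,n)\in\Z^3:i+2n=0\}$;
\item $U=\{\fb\}$, and their numerical parts differ by an element of $\Lambda_\fb=\{(i,j,0)\in\Z^3:i\text{ is even}\}$;
\item $|U|\geq2$.
\end{itemize}
This is a congruence. Indeed, adding a quadruple to both members of such a pair either leaves $U$ unchanged and preserves the condition, or produces at least two flags. Let $\mathbb{M}$ be the quotient with a new neutral element $0$ adjoined. It is finitely generated and positive.

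\paragraph{Its Consistency Problem}
Consider an instance over $P_3$. We may assume that the supports of adjacent relations have the same projection on their common attribute, since otherwise there is no witness. View the support of the middle relation as a bipartite graph. The cells of the outer relations that extend a vertex $z$ are its \emph{pendants}. Edges and pendants are called \emph{items}. We may also assume that the edges at $z$ and the pendants at $z$ have the same union $U_z$ of flags, as this too is necessary. Let $\Lambda_z$ be the sum of the groups $\Lambda_f$ for $f\in U_z\cap\{\fr,\fb\}$.

An item is \emph{flexible with capacity $c$} if its flag set is $\{\fk\}$ and $i+j=c>0$, or if it has at least two flags and $c=1$. A \emph{setting} assigns to each flexible item a triple $(i,c-i,n)$ with $0\leq i\leq c$ and $n\in\Z$. To every other item it assigns the numerical part of the representative given by the input word. For a vertex $z$, let $(i_z,j_z,n_z)$ be the sum of the triples of its edges minus the sum of the triples of its pendants.

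\begin{lemma}\label{lem:setting}
The instance is globally consistent if and only if some setting has $(i_z,j_z,n_z)\in\Lambda_z$ at every vertex $z$.
\end{lemma}

\begin{proof}
First, the instance is globally consistent if and only if the items have representatives in $\mathbb{D}$ such that, at every vertex, the edges and the pendants have the same sum. Given a witness, replace the value $0$ on tuples of the join of the supports by the class of $(\emptyset,0,0,0)$, choose representatives, and take marginals. For the converse, note that balanced transportation instances are solvable in each factor of $\mathbb{D}$, hence in $\mathbb{D}$. Solving one at each vertex splits the value of every edge among the pendants at each of its ends. Solving one more at each edge couples its two splittings. This yields a witness.

Suppose that such representatives exist. Modifying an item with flag $f\in\{\fr,\fb\}$ by an element of $\Lambda_f$ changes the sums at its vertices only by elements of their groups $\Lambda_z$. By such modifications, we can bring an item with flag set $\{\fr\}$ or $\{\fb\}$ to its given representative, and an item with at least two flags to $(i,j)\in\{(0,1),(1,0)\}$. The result is a setting as required.

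Conversely, such a setting gives representatives whose sums agree modulo $\Lambda_z$. Let $\rho_\fr=(2,1,-1)\in\Lambda_\fr$ and $\rho_\fb=(2,1,0)\in\Lambda_\fb$. For each $f\in\{\fr,\fb\}$, add $N\rho_f$ to every edge with flag $f$. At each vertex, distribute the total added to its edges equally among its pendants with flag $f$; this is possible if $N$ is sufficiently divisible. Finally, write $(i_z,j_z,n_z)$ as a sum of elements of the groups $\Lambda_f$ with $f\in U_z\cap\{\fr,\fb\}$, and add each summand to a pendant at $z$ with that flag. For large $N$, all entries $i$ and $j$ are non-negative. Every item then remains in its class, and the sums agree exactly.
\end{proof}

Explicitly, the condition at $z$ is as follows.
\begin{center}
\begin{tabular}{ll}
\toprule
$U_z\cap\{\fr,\fb\}$ & Condition\\
\midrule
$\emptyset$ & $i_z=j_z=n_z=0$\\
$\{\fr\}$ & $i_z$ is even and $n_z=-i_z/2$\\
$\{\fb\}$ & $i_z$ is even and $n_z=0$\\
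$\{\fr,\fb\}$ & $i_z$ is even\\
\bottomrule
\end{tabular}
\end{center}
We use one elementary fact, proved by working inwards from the leaves of a spanning tree. In a connected bipartite graph, integer edge weights can realize any prescribed integer sums at all vertices but one. They can realize prescribed sums at all vertices if and only if the totals on the two sides are equal.

\begin{proof}[Proof of Theorem \ref{thm:em}]
Let a red-blue graph $\Gamma$ and a number $\kappa$, at most the number of its edges, be given. We may assume that $\Gamma$ is connected: add a new vertex, and join it by blue edges to all old vertices and to a new leaf. Take the incidence graph of $\Gamma$, with the vertices of $\Gamma$ on the left and its edges on the right, and annotate each incidence with $(\{\fk\},1,0,0)$. A vertex of degree $d$ gets the pendants $(\{\fk\},0,0,0)$ and $(\emptyset,1,d-1,n)$, where $n=-\kappa$ for one chosen vertex and $n=0$ for the others. An edge of color $f\in\{\fr,\fb\}$ gets the pendants $(\{\fk\},0,0,0)$ and $(\{f\},0,0,0)$. It is also joined to a new left vertex, with $(\{f\},0,0,0)$ both as the annotation of the new edge and as the only pendant of the new vertex.

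In Lemma \ref{lem:setting}, the conditions on the entries $i$ say that one incidence is selected at each vertex of $\Gamma$, and that none or both are selected at each edge. So they describe the perfect matchings of $\Gamma$. The entries $n$ of the incidences must add up to $-1$ at each selected red edge, to $-\kappa$ at the chosen vertex, and to $0$ elsewhere. This is possible exactly when $\kappa$ red edges are selected. This gives the first reduction.

For the second, take any instance and apply Lemma \ref{lem:setting}. The conditions split over the connected components of the graph of flexible edges, isolated vertices included. Fix one component. The sum $i_z+j_z$ does not depend on the setting, so a condition $i_z=j_z=0$ amounts to one check and the equation $i_z=0$. Next we eliminate the entries $n$. If the component has a flexible pendant, or a vertex with both flags $\fr$ and $\fb$, then they can always be chosen. Otherwise, they can be chosen if and only if one linear equation holds. This equation prescribes the sum of the $i_z$ over the left vertices with flag $\fr$, minus the same sum over the right vertices. Its coefficients in the entries $i$ lie in $\{-1,0,1\}$.

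Write the entry $i$ of each flexible edge, and the entry $c-i$ of each flexible pendant, as a sum of $c$ Boolean variables. The capacities are polynomially bounded. Each vertex now prescribes either the number of its true variables or the parity of this number. Attach the variables of the pendants to one additional vertex. Every variable then has two ends, so the other vertices determine the parity at the new one, and we prescribe this parity there. We are thus looking for a subgraph of a multigraph with a prescribed degree or degree parity at each vertex, and with a prescribed total weight for edge weights in $\{-1,0,1\}$.

This reduces to perfect matching by standard gadgets in the style of \cite{Tut54}. Replace a vertex of degree $d$ by $d$ ports, one for each incident edge. To prescribe degree $d'$, reject unless $0\leq d'\leq d$, and add $d-d'$ vertices adjacent to all ports. To prescribe the parity of $d'$, make the ports a clique, and add one more vertex to the clique if $d-d'$ is odd. All new edges have weight $0$. Now add $1$ to every weight, which shifts the weight of all perfect matchings equally. Finally, replace each edge of weight $\omega\in\{0,1,2\}$ by a path of length three in which $\omega$ of the two outer edges are red and the other edges are blue. This gives one instance of Exact Matching for each component.

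Since RP is closed under conjunctive reductions, $\GCP(\mathbb{M},P_3)$ is in RP. If it is NP-complete, then $\mathrm{NP}=\mathrm{RP}$. If it is in P, then so is Exact Matching.
\end{proof}

\section{Concluding Remarks}

We have classified the complexity of global consistency on every fixed schema for the finite positive commutative monoids and for the finitely generated cancellative ones. For all finitely generated positive commutative monoids, we have shown that rigidity is the condition under which acyclicity yields a polynomial-time algorithm, assuming $\mathrm{P}\neq\mathrm{NP}$. On acyclic schemas, global consistency coincides with pairwise consistency up to the free cover \cite{AK24}. Hence the latter notion, too, is decidable in polynomial time on acyclic schemas for rigid monoids and is NP-complete for the others. We close with three questions.

The first concerns the case that remains unclassified, namely interval schemas that are not hierarchical, over monoids that are neither finite nor cancellative. In view of Theorem \ref{thm:em}, it is natural to allow randomization. Is $\GCP(\K,H)$ in RP or NP-complete for every finitely generated $\K$ and every $H$?

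The second concerns the encoding. Our hardness results remain valid if annotations are given as vectors of multiplicities in binary. The algorithm of Section \ref{sec:hier}, however, is then only pseudo-polynomial. Do hierarchical schemas remain tractable for every finitely generated monoid?

Finally, finite generation cannot simply be dropped from Theorem \ref{thm:main}. In the monoid consisting of $0$ and the rational numbers that are at least $1$, a number smaller than $2$ cannot be split. After scaling, 3-Partition is therefore a special case of the consistency of two relations. Is there a classification for a natural class of monoids that includes this one and the cones of positive semidefinite matrices considered in \cite{AK24}?

\begin{thebibliography}{DHOW08}

\bibitem[AK21]{AK21}
A.~Atserias and Ph.~G. Kolaitis.
Structure and complexity of bag consistency.
In {\em Proc.\ PODS}, pages 247--259, 2021. Numbering as in arXiv:2012.12126.

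\bibitem[AK24]{AK24}
A.~Atserias and Ph.~G. Kolaitis.
Consistency of relations over monoids.
In {\em Proc.\ PODS}, 2024. Numbering as in arXiv:2312.02023.

\bibitem[AK25]{AK25}
A.~Atserias and Ph.~G. Kolaitis.
Gamma acyclicity, annotated relations, and consistency witness functions.
arXiv:2509.19621, 2025.

\bibitem[BFMY83]{BFMY83}
C.~Beeri, R.~Fagin, D.~Maier, and M.~Yannakakis.
On the desirability of acyclic database schemes.
{\em J. ACM}, 30(3):479--513, 1983.

\bibitem[BGW\v{Z}20]{BGWZ20}
J.~Brakensiek, V.~Guruswami, M.~Wrochna, and S.~\v{Z}ivn\'y.
The power of the combined basic linear programming and affine relaxation for promise constraint satisfaction problems.
{\em SIAM J. Comput.}, 49(6):1232--1248, 2020.

\bibitem[CM18]{CM18}
L.~Chen and D.~Marx.
Covering a tree with rooted subtrees -- parameterized and approximation algorithms.
In {\em Proc.\ SODA}, 2018.

\bibitem[Col84]{Col84}
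C.~J. Colbourn.
The complexity of completing partial Latin squares.
{\em Discrete Appl. Math.}, 8(1):25--30, 1984.

\bibitem[DHOW08]{DHOW08}
J.~A. De~Loera, R.~Hemmecke, S.~Onn, and R.~Weismantel.
$N$-fold integer programming.
{\em Discrete Optim.}, 5(2):231--241, 2008.

\bibitem[DO04]{DO04}
J.~A. De~Loera and S.~Onn.
The complexity of three-way statistical tables.
{\em SIAM J. Comput.}, 33(4):819--836, 2004.

\bibitem[DS07]{DS07}
N.~Dalvi and D.~Suciu.
The dichotomy of conjunctive queries on probabilistic structures.
In {\em Proc.\ PODS}, pages 293--302, 2007.

\bibitem[Du26]{Du26}
Y.~Du.
Bipartite exact matching in P.
arXiv:2604.01571, 2026.

\bibitem[EIS76]{EIS76}
S.~Even, A.~Itai, and A.~Shamir.
On the complexity of timetable and multicommodity flow problems.
{\em SIAM J. Comput.}, 5(4):691--703, 1976.

\bibitem[ES69]{ES69}
S.~Eilenberg and M.~P. Sch\"utzenberger.
Rational sets in commutative monoids.
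{\em J. Algebra}, 13(2):173--191, 1969.

\bibitem[Fed01]{Fed01}
T.~Feder.
Fanout limitations on constraint systems.
{\em Theoret. Comput. Sci.}, 255:281--293, 2001.

\bibitem[GH64]{GH64}
P.~C. Gilmore and A.~J. Hoffman.
A characterization of comparability graphs and of interval graphs.
{\em Canad. J. Math.}, 16:539--548, 1964.

\bibitem[GKT07]{GKT07}
T.~J. Green, G.~Karvounarakis, and V.~Tannen.
Provenance semirings.
In {\em Proc.\ PODS}, pages 31--40, 2007.

\bibitem[Goe26]{Goe26}
D.~Goel.
Deterministic exact matching in subexponential time.
arXiv:2612.04427, 2026.

\bibitem[GS66]{GS66}
S.~Ginsburg and E.~H. Spanier.
Semigroups, Presburger formulas, and languages.
{\em Pacific J. Math.}, 16(2):285--296, 1966.

\bibitem[HIV26]{HIV26}
M.~Hannula, T.~Ismikhanov, and J.~Virtema.
Dichotomy for axiomatising inclusion dependencies on K-databases.
arXiv:2602.18390, 2026.

\bibitem[HLY80]{HLY80}
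P.~Honeyman, R.~E. Ladner, and M.~Yannakakis.
Testing the universal instance assumption.
{\em Inf. Process. Lett.}, 10(1):14--19, 1980.

\bibitem[Hol81]{Hol81}
I.~Holyer.
The NP-completeness of some edge-partition problems.
{\em SIAM J. Comput.}, 10(4):713--717, 1981.

\bibitem[IJ94]{IJ94}
R.~W. Irving and M.~R. Jerrum.
Three-dimensional statistical data security problems.
{\em SIAM J. Comput.}, 23(1):170--184, 1994.

\bibitem[KTT07]{KTT07}
O.~Kl\'{\i}ma, P.~Tesson, and D.~Th\'erien.
Dichotomies in the complexity of solving systems of equations over finite semigroups.
{\em Theory Comput. Syst.}, 40(3):263--297, 2007.

\bibitem[LB62]{LB62}
C.~G. Lekkerkerker and J.~Ch. Boland.
Representation of a finite graph by a set of intervals on the real line.
{\em Fund. Math.}, 51:45--64, 1962.

\bibitem[L\v{Z}24]{LZ24}
A.~Larrauri and S.~\v{Z}ivn\'y.
Solving promise equations over monoids and groups.
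In {\em Proc.\ ICALP}, 2024. arXiv:2402.08434.

\bibitem[MVV87]{MVV87}
K.~Mulmuley, U.~V. Vazirani, and V.~V. Vazirani.
Matching is as easy as matrix inversion.
{\em Combinatorica}, 7(1):105--113, 1987.

\bibitem[PY82]{PY82}
C.~H. Papadimitriou and M.~Yannakakis.
The complexity of restricted spanning tree problems.
{\em J. ACM}, 29(2):285--309, 1982.

\bibitem[Sch78]{Sch78}
T.~J. Schaefer.
The complexity of satisfiability problems.
In {\em Proc.\ STOC}, pages 216--226, 1978.

\bibitem[Sch86]{Sch86}
A.~Schrijver.
{\em Theory of Linear and Integer Programming}.
Wiley, 1986.

\bibitem[Tut54]{Tut54}
W.~T. Tutte.
A short proof of the factor theorem for finite graphs.
{\em Canad. J. Math.}, 6:347--352, 1954.

\bibitem[Vor62]{Vor62}
N.~N. Vorob'ev.
Consistent families of measures and their extensions.
{\em Theory Probab. Appl.}, 7(2):147--163, 1962.

\bibitem[Yan81]{Yan81}
M.~Yannakakis.
Algorithms for acyclic database schemes.
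In {\em Proc.\ VLDB}, pages 82--94, 1981.

\end{thebibliography}

\end{document}
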